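# Optimal sparse recovery from downsampled images needs logarithmically many filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In super-resolution, an image with $N$ pixels and $K$ significant wavelet coefficients is filtered and sampled on a regular grid, giving $M$ measurements. Unstructured random matrices allow stable recovery with $M\asymp K\log(N/K)$. We prove that, at any fixed magnification, no filter attains this rate, whatever the reconstruction algorithm. The rate requires on the order of $\log M$ differently filtered images, and that many suffice. The obstruction persists under approximate shift invariance. In particular, no Toeplitz, Hankel or Vandermonde matrix with $M\le N/2$ rows stably recovers a fixed fraction of the coordinates, and the least displacement rank that permits this is of order $\log N$.

## 1. Introduction

Suppose that an image $x$ with $N$ pixels is observed through $r$ low resolution images $y_k=SH_kx$. Here $H_k$ is a convolution and $S$ keeps the samples on a regular grid. Write $x=\Psi c$, where $\Psi$ is a wavelet basis and $c$ is close to a $K$-sparse vector. Stacking the observations gives $M$ measurements
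$$y=A\Psi c=\Phi c .$$
Single image super-resolution is the case $r=1$, where $\Phi=SH\Psi$.

Chen, Divekar and Needell [1] studied this as a compressive sensing problem. They noted that an imperfect low pass filter retains information about high frequencies, but that their matrix $SH\Psi$ has correlated columns and fails the Restricted Isometry Property (RIP). They proposed the Partial Inversion algorithm and left open how large $M$ must be in the correlated case. This raises a question about the architecture itself. Can a well designed filter make $SH\Psi$ as good as a Gaussian matrix, which needs only the optimal $M\asymp K\log(eN/K)$ rows [2]?

Earlier work points toward a positive answer. Random filters perform well in experiments [3]. In the pixel basis they satisfy the RIP once $M\gtrsim K\log^2K\log^2N$ [4], and a similar bound holds for block diagonal matrices [5]. With randomly placed samples, the optimal rate holds for $K\lesssim\sqrt{N/\log N}$ [6]. Extra logarithms are known to be necessary for randomly chosen Fourier or Hadamard rows [7, 8], and for every choice of a fixed proportion of Walsh rows, by an argument of Bourgain (see [9]). We know of no earlier bound, beyond the one valid for all matrices, that applies to every filter.

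**Contribution.** We show that the answer is negative. For every choice of $r$ filters and every wavelet basis, stable recovery requires
$$M\gtrsim K\log(N/M)\left(\frac{\log M}{r+\log(N/M)}\right)^{1/8}.$$
We then extend the obstruction to all matrices of small displacement rank, which covers non-periodic boundaries and the classical structured families. A matching construction shows that, at fixed magnification, both the number of filters and the displacement rank needed for the optimal rate are of order $\log M$. We do not determine the exact power of $\log M$ lost by a single filter.

**Organization.** Section 2 describes the shift structure of the sensing matrix. Section 3 states the lower bounds. Section 4 gives the matching construction and its consequence for Partial Inversion. Section 5 concludes, and the proofs are in the appendices.

## 2. Shift Structure

Signals are functions on $\mathbb Z_L^D$, where $D\in\{1,2\}$, $L$ is a power of two and $N=L^D$. For a stride $s$ dividing $L$, put
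$$\Lambda=(s\mathbb Z_L)^D,\qquad \ell=L/s,\qquad n=|\Lambda|=\ell^D,\qquad P=s^D=N/n .$$
The matrix $S$ restricts a signal to $\Lambda$. A *bank of $r$ filters* is the matrix $A$ obtained by stacking $SH_1,\dots,SH_r$, where the $H_k$ are arbitrary circular convolutions. It has $M=rn$ rows.

One filter followed by a periodic pattern with $r$ samples per period is such a bank, with the $H_k$ translates of one another. For the same reason, a bank of $r$ filters at stride $s<L$ is also a bank of $2^Dr$ filters at stride $2s$. We call this step *coarsening*.

A *wavelet basis* $\Psi$ is the real orthogonal matrix of a periodized pyramid wavelet transform, with any wavelet and any number of levels. Zero levels give $\Psi=I$. We use only the following property.

> **(W)** For each stride $s$, the columns of $\Psi$ split into $n$ *coarse* columns and $N-n$ *fine* columns. The fine columns form $P-1$ orbits of size $n$ under translation by $\Lambda$.

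For $s=2^j$, the fine columns are the wavelets of the $j$ finest levels. If there are fewer than $j$ levels, all columns fall into orbits and we call one orbit coarse.

To allow approximate invariance, let $T_i$ be cyclic translation by $s$ along the $i$th axis. An $M\times N$ matrix $A$ has *displacement rank* at most $\rho$ at stride $s$ if there are matrices $Z_i$ with
$$\operatorname{rank}(AT_i-Z_iA)\le\rho\,\ell^{D-1},\qquad 1\le i\le D. \tag{2.1}$$
For $D=s=1$ this is the classical notion [10], with an arbitrary operator on the output side. A bank has $\rho=0$. With zero padding in place of circular convolution, $AT_i-Z_iA$ vanishes outside the boundary rows and columns, so $\rho\le r+P$. Toeplitz, Hankel and Vandermonde matrices $(z_i^{\,j})$ have $\rho\le2$ at stride one.

Let $\sigma_K(v)$ be the $\ell_1$ norm of $v$ after its $K$ largest entries are removed. For $C_0\ge1$, we call $\Phi$ *$(K,C_0)$-stable* if
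$$\|v\|_1\le C_0\,\sigma_K(v)\qquad\text{for all }v\in\ker\Phi. \tag{2.2}$$
Each of the usual uniform guarantees implies this.

- Exact recovery of all $K$-sparse vectors by $\ell_1$-minimization gives $C_0=2$, by the null space property [2, Ch. 4].
- A decoder of any complexity with $\|c-\hat c\|_1\le C_0\sigma_K(c)$ for all $c$ gives (2.2), since it must return $0$ when $y=0$.
- A bound $\|c\|_2\le\|\Phi c\|_2\le\kappa\|c\|_2$ on $2K$-sparse vectors gives $C_0=1+\kappa$. Indeed, cut $v$ into blocks $v_0,v_1,\dots$ of $K$ entries in decreasing order of magnitude. Then $\|v_0+v_1\|_2\le\kappa\sum_{j\ge2}\|v_j\|_2\le\kappa\sigma_K(v)/\sqrt K$.

A simple example shows why (2.2) conflicts with shift invariance. Take $D=1$, $s=2$, $r=1$ and $\Psi=I$. Splitting into even and odd samples gives $y=h_0*x_0+h_1*x_1$. Suppose that $\hat h_0/\hat h_1$ is close to a constant $\lambda$ on a set $B$ of frequencies. Then $(u,-\lambda u)$ is close to the kernel whenever $u$ has its spectrum in $B$. By the pigeonhole principle some such $B$ is dense, so it contains an additive cube of growing dimension. The sum of the characters in that cube is a product of nearly independent factors, and most of its mass lies on a small set.

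## 3. Limits of Filtering and Downsampling

Logarithms are natural. The matrices $A$ in this section may be real or complex.

**Theorem 3.1.** *Let $A$ be any bank of $r$ filters with $q=N/M\ge2$, and let $\Psi$ be any wavelet basis. If $A\Psi$ is $(K,C_0)$-stable with $K\ge2$, then*
$$M\ \ge\ \gamma\,K\log q\left(\frac{\log M}{r+\log q}\right)^{1/8},$$
*where $\gamma>0$ depends only on $C_0$.*

**Theorem 3.2.** *Let $0<\beta<1$. Let $A$ be any matrix with $M\le(1-\beta)N$ rows and displacement rank at most $\rho$ at stride $s$, and let $\Psi$ be any wavelet basis. Put $Q=P(1+\rho/P)^D$. If $A\Psi$ is $(K,C_0)$-stable, then*
$$K\ \le\ C\,N\left(\frac{Q}{\log N}\right)^{1/80},$$
*where $C$ depends only on $\beta$ and $C_0$. When $\Psi=I$, the side $L\ge2$ need not be a power of two.*

**Remarks.**

**1.** Whenever $N/M=M^{o(1)}$, Theorem 3.1 shows that the optimal rate requires $r\gtrsim\log M$. Now fix a periodic sampling pattern with dyadic period, such as one of the $4\times4$ patterns in [1]. Theorem 3.2 gives $K/M\to0$ as the image grows, uniformly over all filters and wavelets. In the diagram of $K/M$ against $M/N$, the region of uniform stable recovery therefore collapses onto the horizontal axis. For Gaussian matrices it has positive area.

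**2.** For $D=s=1$ we have $Q=1+\rho$. Thus a stable Toeplitz, Hankel or Vandermonde matrix with $M\le(1-\beta)N$ has $K=o(N)$. This includes Fourier samples at arbitrary, possibly off-grid, frequencies.

**3.** Theorem 3.2 has a geometric form. Let $E\subset\mathbb R^N$ have dimension at least $\beta N$, and suppose $\dim(E+TE)\le\dim E+\rho$ for the cyclic shift $T$. The quotient map by $E$ satisfies (2.1), so $E$ contains a nonzero $v$ with
$$\|v\|_1\le C\left(\frac{1+\rho}{\log N}\right)^{1/160}\sqrt N\,\|v\|_2 .$$
Hence a Euclidean section of $\ell_1^N$ with proportional dimension and bounded distortion cannot be nearly shift invariant. The situation differs over the binary field, where quasi-cyclic codes of rate $1/2$ can have linear distance [11].

**4.** The bounds are asymptotic and concern worst-case signals. They do not exclude recovery on random supports, which is what [1] and [3] test, or unstable recovery of exactly sparse vectors. We have not optimized the exponents.

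**5.** The use of additive cubes is classical for spans of characters. It underlies Bourgain's argument [9] and the fact that $\Lambda(p)$ sets contain no large parallelepipeds [12]. The kernels considered here need not be spanned by characters, and in Theorem 3.2 they need not be invariant. Our main step is to find one vector of which many modulations lie close to the kernel, at a pigeonhole cost small enough to reach the threshold $\log M$. For this we adapt the packing argument of [13] and Landau's trace argument [14].

## 4. Recovery with Logarithmically Many Filters

We now show that the threshold in Section 3 has the right order. Let $\delta_K(\Phi)$ be the supremum of $\big|\|\Phi c\|_2^2-1\big|$ over $K$-sparse unit vectors.

**Theorem 4.1.** *Let $r$ be even, and let the $rN$ taps of a bank $A$ be independent $\mathcal N(0,1/M)$ variables. For every wavelet basis $\Psi$ and every $1\le K\le N$,*
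$$\mathbb E\,\delta_K(A\Psi)\le C(\theta+\theta^2),\qquad \theta^2=\frac{K\log(eN/K)}{M}+\frac{\log M}{r},$$
*where $C$ is an absolute constant.*

**Corollary 4.2.** *Fix a power of two $q\ge2$, and let $M=N/q$ be large.*

*(a) If a bank makes $A\Psi$ $(K,C_0)$-stable with $K\ge\tau M$, then $r\ge\gamma\log M$, where $\gamma=\gamma(\tau,C_0,q)>0$. Conversely, some bank with $r\le C\log M$ has $\delta_{3K}(A\Psi)\le0.4$ for $K=\lfloor M/(C\log q)\rfloor$.*

*(b) For $D=s=1$ and $\Psi=I$, the same lower bound holds for the displacement rank of an arbitrary matrix, and displacement rank $Cq\log M$ suffices for the converse.*

*Proof.* The lower bounds follow from Theorems 3.1 and 3.2. For the converse in (a), choose the stride so that $r=s^D/q$ lies between $C'\log M$ and $4C'\log M$ for a large constant $C'$. Then apply Theorem 4.1 with sparsity $3K$.

For (b), take this bank and list its columns one coset of $\Lambda$ after another. Translation by the stride becomes a product of $P$ consecutive cycles, which differs from the full cycle in $P$ columns. The reordered matrix therefore has displacement rank at most $P=qr$ at stride one. ∎

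**Remark.** Partial Inversion with subset size $K$ generates the same iterates $c^{(k)}$ as Hard Thresholding Pursuit [15]. Its residual is orthogonal to the selected columns, so its proxy equals $c^{(k)}+\Phi^*(y-\Phi c^{(k)})$. Foucart [15] shows that if $\delta_{3K}<1/\sqrt3$, $c$ is $K$-sparse and $y=\Phi c+e$, then
$$\|c^{(k)}-c\|_2\le\lambda^k\|c\|_2+C\|e\|_2,$$
with $\lambda<1$ and $C$ depending only on $\delta_{3K}$. With $O(\log M)$ low resolution images, Partial Inversion therefore recovers every wavelet-sparse image robustly and at the optimal rate.

## 5. Conclusion and Future Work

At fixed magnification, the gap between $SH\Psi$ and an unstructured sensing matrix cannot be closed by changing the filter, the wavelet or the decoder. Closing it takes on the order of $\log M$ filters, or a comparable departure from shift invariance.

The exact loss for a single filter is not settled here. For $D=1$, $\Psi=I$ and fixed $q$, Theorem 3.1 and [4] place the best stable sparsity between $M/\log^4M$ and $M/\log^{1/8}M$, up to constants. It would be interesting to know whether a designed filter can exceed $M/\log M$ by a power of $\log M$.

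## Appendix A. Proof of Theorem 3.1

In Appendices A and B we put $\eta=1/(8C_0)$ and work with complex kernel vectors. These satisfy (2.2) with constant $2C_0$; for a real matrix, apply (2.2) to the real and imaginary parts. Both proofs end with the following observation.

> **(A.1)** Suppose $x\ne0$, $\sigma_{K'}(x)\le2\eta\|x\|_1$, and some $z\in\ker\Phi$ has $\|z-x\|_1\le\eta\|x\|_1$. Then $K<K'$.

Otherwise we would have $\frac78\|x\|_1\le\|z\|_1\le2C_0\sigma_K(z)\le6C_0\eta\|x\|_1=\frac34\|x\|_1$.

We identify $\Lambda$ and its dual group with $\mathbb Z_\ell^D$, and write $\chi_\xi(t)=e^{2\pi i\,\xi\cdot t/\ell}$.

### Concentrated functions with prescribed spectrum

**Lemma A.1.** *There is an absolute constant $C_*$ with the following property. Let $d\ge1$, and let $B\subset\mathbb Z_\ell^D$ have at least $bn$ elements, where $\log n\ge C_*2^d\log(2/b)$. Then there are a sum $u$ of $2^d$ characters $\chi_\xi$ with $\xi\in B$ and a set $J\subset\Lambda$ such that*
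$$\|u\|_1\ge n,\qquad \sum_{t\notin J}|u(t)|\le\eta\|u\|_1,\qquad |J|\le\eta^{-1}(0.915)^d\,n .$$

*Proof.* The mean of $|1+z|^\tau$ on the unit circle is $\Gamma(1+\tau)/\Gamma(1+\tau/2)^2$. It equals $1.27323\ldots$ for $\tau=1$ and $1.07870\ldots$ for $\tau=1/2$. Fix trigonometric polynomials with
$$0\le p_1(z)\le|1+z|,\qquad p_2(z)\ge|1+z|^{1/2},$$
such that $p_1$ has mean at least $a_1=1.273$ and $p_2$ has mean at most $a_2=1.0788$. The polynomial $p_2$ exists by uniform approximation. For $p_1$, start from $0$ and iterate $p\mapsto p+(|1+z|^2-p^2)/4$; the iterates increase to $|1+z|$. Let $k_0$ bound the two degrees.

We follow the proof of Szemerédi's cube lemma [16], while avoiding short linear relations. Put $B_0=B$ and $B_j=B_{j-1}\cap(B_{j-1}-\xi_j)$, and let $b_j=|B_j|/n$. At step $j\le d$, call $\xi$ forbidden if
$$k\xi=\sum_{i<j}k_i\xi_i\qquad\text{for some }1\le k\le k_0\text{ and }|k_i|\le k_0 .$$
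Multiplication by $k$ is at most $k^2$-to-one, so at most $(2k_0+1)^{d+2}$ elements are forbidden. Also
$$\sum_\xi|B_{j-1}\cap(B_{j-1}-\xi)|=b_{j-1}^2n^2 .$$
If $(2k_0+1)^{d+2}\le b_{j-1}^2n/2$, some allowed $\xi_j$ therefore gives $b_j\ge b_{j-1}^2/2$. By induction $b_j/2\ge(b/2)^{2^j}$. All $d$ steps are possible when $(b/2)^{2^d}n\ge(2k_0+1)^{d+2}$, and this holds if $C_*$ is large.

Choose $\xi_0\in B_d$ and set
$$u=\chi_{\xi_0}\prod_{j=1}^d(1+\chi_{\xi_j}).$$
All $2^d$ frequencies of $u$ lie in $B$. There is no nontrivial relation $\sum_{j=1}^dk_j\xi_j=0$ with $|k_j|\le k_0$. Hence the mean of $\prod_jp_i(\chi_{\xi_j}(t))$ over $\Lambda$ is the $d$th power of the mean of $p_i$. It follows that
$$\sum_t|u(t)|\ge a_1^dn,\qquad \sum_t|u(t)|^{1/2}\le a_2^dn .$$
Let $J=\{t:|u(t)|^{1/2}>\eta(a_1/a_2)^d\}$. The mass of $u$ outside $J$ is at most $\eta(a_1/a_2)^da_2^dn\le\eta\|u\|_1$. Markov's inequality gives $|J|\le\eta^{-1}(a_2^2/a_1)^dn$, and $a_2^2/a_1<0.915$. ∎

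### A small family of sparse test vectors

We use the standard volume bound: for $\varepsilon\le1$, the unit ball of a normed space of real dimension $k$ can be split into at most $(5/\varepsilon)^k$ sets of diameter at most $\varepsilon$.

**Lemma A.2.** *Let $q\ge2$, $r\ge\max(4,\log q)$, $P'=qr-1$ and $0<\varepsilon\le1$, with $r$ and $P'$ integers. There is a family of at most $(5/\varepsilon)^{5r}$ vectors in $\mathbb C^{P'}$ with the following properties. Each has $\ell_1$ norm one and at most $20r\log(5/\varepsilon)/\log q$ nonzero entries. Every subspace of codimension at most $r$ is within $\ell_1$ distance $\varepsilon$ of one of them.*

*Proof.* **Case 1: $\log q<9\log(5/\varepsilon)$.** Every such subspace contains a unit vector supported on the first $r+1$ coordinates. Take an $\varepsilon$-net of the unit sphere on those coordinates, with at most $(5/\varepsilon)^{2r+2}$ points.

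**Case 2: $\log q\ge9\log(5/\varepsilon)$.** Put $k=\lceil9r\log(5/\varepsilon)/\log q\rceil\le r$. Form $k$ disjoint groups of $g=\lfloor P'/k\rfloor\ge q/2$ coordinates. Consider the $g^k$ vectors that equal $1/k$ at one coordinate of each group and vanish elsewhere.

At most $2^kg^{k/2}$ of them differ from a given one in fewer than $k/2$ groups. Greedy selection therefore gives at least
$$(\sqrt g/2)^k\ge q^{k/4}>(5/\varepsilon)^{2r}$$
unit vectors with mutual $\ell_1$ distances at least one. Keep $\lfloor(5/\varepsilon)^{2r}\rfloor+1$ of them, and let the family consist of their normalized differences.

The quotient of $\ell_1^{P'}$ by the subspace has real dimension at most $2r$. So two of the kept vectors are within $\varepsilon$ in the quotient norm, as required. The family has at most $4(5/\varepsilon)^{4r}$ members. Each is $2k$-sparse, and $2k\le20r\log(5/\varepsilon)/\log q$ because $r\ge\log q$. ∎

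### Construction of the kernel vector

Constants may now depend on $C_0$. Put $r_0=r+\log q$ and $X=(\log M)/r_0$.

If $X$ is bounded by a constant, the theorem follows from the classical bound [2, Theorems 11.4 and 11.7]. This states that an inequality $\|v\|_1\le C\sigma_{2k}(v)$ on the kernel forces $M\ge\gamma(C)\,k\log(eN/k)$. Apply it with $k=\lfloor K/2\rfloor$, and note that $k\le M$. We may therefore assume that $X$ is large.

Coarsen the bank until it has $r_1$ filters, with $4r_0\le r_1\le16r_0$. This is possible because the lattice retains $n=M/r_1\ge\sqrt M$ points. Delete the coarse columns of $\Phi$; kernel vectors of the remaining matrix extend by zero to kernel vectors of $\Phi$.

By (W), the remaining matrix $\Phi'$ maps $\mathbb C^\Lambda\otimes\mathbb C^{P'}$ to $\mathbb C^\Lambda\otimes\mathbb C^{r_1}$, where $P'=qr_1-1$, and it commutes with translations. Hence there are $r_1\times P'$ matrices $G_\xi$ with
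$$\Phi'(\chi_\xi\otimes v)=\chi_\xi\otimes G_\xi v .$$

Let $d$ be the largest integer with $C_1d\,2^d\le X$, for a large constant $C_1$, and put $\varepsilon=\eta2^{-d}$. Apply Lemma A.2 to each $\ker G_\xi$. One test vector $v$ serves a set $B$ of frequencies of density at least $b=(\varepsilon/5)^{5r_1}$. Thus for each $\xi\in B$ there is $v_\xi\in\ker G_\xi$ with $\|v_\xi-v\|_1\le\varepsilon$.

We have $\log(2/b)\le Cr_0d$ and $\log n\ge Xr_0/2$. So Lemma A.1 applies when $C_1$ is large, and gives $u=\sum_{\xi\in\mathcal Q}\chi_\xi$ and $J$. Set
$$x=u\otimes v,\qquad z=\sum_{\xi\in\mathcal Q}\chi_\xi\otimes v_\xi\in\ker\Phi' .$$
Then $\|z-x\|_1\le2^d\varepsilon n\le\eta\|x\|_1$. At most a fraction $\eta$ of the mass of $x$ lies outside $J\times\operatorname{supp}v$. By (A.1),
$$K\le|J|\,|\operatorname{supp}v|\le C\,\frac{M}{\log q}\,d\,(0.915)^d .$$
Finally, $0.915<2^{-1/8}$ and $X<C_1(d+1)2^{d+1}$, so $d\,(0.915)^d\le CX^{-1/8}$. ∎

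## Appendix B. Proof of Theorem 3.2

Constants may depend on $\beta$ and $C_0$. Since $K\le N$, we may assume that $(\log N)/Q$ is large.

### Reduction to fine columns

Replacing $s$ by $ks$ preserves (2.1), with $P$, $\rho$ and $Q$ multiplied by $k^D$. This follows from
$$AT_i^k-Z_i^kA=\sum_{j=0}^{k-1}Z_i^j(AT_i-Z_iA)T_i^{k-1-j}.$$
For a wavelet basis we may thus assume $P\ge2/\beta$. Delete the $n\le\beta N/2$ coarse columns and put $P'=P-1$. If $\Psi=I$, keep the stride and all columns, and put $P'=P$.

In both cases we obtain a matrix satisfying (2.1) whose $N'=nP'$ columns are indexed by $\Lambda\times\{1,\dots,P'\}$. Its kernel $E$ has dimension at least $\beta'N'$, where $\beta'=\beta/2$. Also $\log n\ge\frac12\log N$, because $P\le Q\le\log N$.

Let $\Pi$ be the orthogonal projection onto $E$, and let $T_t$ be translation by $t\in\mathbb Z_\ell^D$. The function $\Delta(t)=\dim E-\dim(E\cap T_tE)$ is symmetric and subadditive. By (2.1), it is at most $\rho\ell^{D-1}$ at each coordinate vector. The operator $T_t(I-\Pi)T_t^*\Pi$ has norm at most one and rank at most $\Delta(t)$. Writing $|t|$ for the cyclic $\ell_1$ distance from $0$, we obtain
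$$\operatorname{tr}\big(\Pi T_t(I-\Pi)T_t^*\big)\le\Delta(t)\le N'\min\Big(1,\frac{\rho|t|}{P'\ell}\Big)\le N'\sqrt{\frac{\rho|t|}{P'\ell}}. \tag{B.1}$$

### Approximate kernel vectors in frequency windows

Let $d$ be the largest integer with $C_1Q\,2^{10d}\le\log N$. Put
$$\varepsilon=\frac{\eta\beta'2^{-d}}{32},\qquad f=1+\Big\lfloor\frac{C_2\,\rho}{P'\beta'^2\varepsilon^4}\Big\rfloor,\qquad m=P'f^D .$$
We choose $C_2$ below, and then take $C_1$ large. We have $m\le CQ\,2^{8d}\le\log n$, so $f\le\ell$.

Let $F=\{0,\dots,f-1\}^D$, and let $W_\xi$ be the orthogonal projection onto the vectors with frequencies in $\xi+F$. It has rank $m$ and constant diagonal $m/N'$. Explicitly,
$$W_\xi=\sum_ta_t\chi_\xi(t)T_t,\qquad a_t=\frac1n\sum_{\zeta\in F}\chi_\zeta(t).$$
The weights $\mu(t)=n|a_t|^2/f^D$ form a product of $D$ Fejér probability measures. Each factor is at most $\ell/(4ft_i^2)$ for $0<|t_i|\le\ell/2$. Splitting the sum at $|t_i|=\ell/f$ gives $\sum_t\mu(t)\sqrt{|t|/\ell}\le Cf^{-1/2}$.

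Put $R_\xi=W_\xi\Pi W_\xi$, whose eigenvalues lie in $[0,1]$. Orthogonality of characters and (B.1) give
$$\frac1n\sum_\xi\operatorname{tr}R_\xi=\frac{f^D}{n}\dim E\ge\beta'm,$$
$$\frac1n\sum_\xi\operatorname{tr}(R_\xi-R_\xi^2)=\sum_t|a_t|^2\operatorname{tr}\big(\Pi T_t(I-\Pi)T_t^*\big)\le Cm\sqrt{\frac{\rho}{P'f}}\le\frac{\beta'\varepsilon^2m}{2}.$$
The last inequality fixes $C_2$.

Let $E_\xi$ be the span of the eigenvectors of $R_\xi$ with eigenvalue at least $1-\varepsilon^2$. Every unit vector of $E_\xi$ is within Euclidean distance $\varepsilon$ of $E$. Since
$$\operatorname{tr}R_\xi\le\dim E_\xi+\varepsilon^{-2}\operatorname{tr}(R_\xi-R_\xi^2),$$
the average of $\dim E_\xi$ is at least $\beta'm/2$. Hence $\dim E_\xi\ge\beta'm/4$ for at least a fraction $\beta'/4$ of the frequencies. Call these good.

For good $\xi$, let $g$ be a standard complex Gaussian vector in $E_\xi$. Its coordinate variances are at most $m/N'$ and sum to at least $\beta'm/4$. Therefore $\mathbb E\|g\|_1\ge(\beta'/8)\sqrt{mN'}$, while $\mathbb E\|g\|_2\le\sqrt m$. So $E_\xi$ contains a vector $\chi_\xi w_\xi$, with $w_\xi$ in the range of $W_0$, such that
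$$\|w_\xi\|_2=1,\qquad\|w_\xi\|_1\ge(\beta'/8)\sqrt{N'} .$$
Here and below, products are pointwise in the variable $t\in\Lambda$.

### Construction of the kernel vector

Split the unit ball of the range of $W_0$ into at most $(5/\varepsilon)^{2m}$ cells of diameter at most $\varepsilon$. Take the cell that contains $w_\xi$ for the most good $\xi$, and let $w$ be one of these vectors. Then $\chi_\xi w$ is within Euclidean distance $2\varepsilon$ of $E$ for all $\xi$ in a set $B$ of density at least $b=(\beta'/4)(\varepsilon/5)^{2m}$.

We have $2^d\log(2/b)\le C2^dmd\le CQ\,2^{10d}$. So Lemma A.1 applies when $C_1$ is large, and gives $u$ and $J$.

For $\tau\in\Lambda$, let $x_\tau=(T_\tau u)\,w$, and let $e_\tau$ be its $\ell_1$ mass outside $(J+\tau)\times\{1,\dots,P'\}$. Averaging over $\tau$ gives
$$\frac1n\sum_\tau\Big(\|x_\tau\|_1-\frac{e_\tau}{2\eta}\Big)\ge\frac{\|u\|_1\|w\|_1}{2n}\ge\frac{\beta'\sqrt{N'}}{16}.$$
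Some $x=x_\tau$ therefore satisfies both $\|x\|_1\ge\beta'\sqrt{N'}/16$ and $e_\tau\le2\eta\|x\|_1$.

This $x$ is a combination of $2^d$ vectors $\chi_\xi w$, $\xi\in B$, with coefficients of modulus one. Hence $z=\Pi x\in E$ satisfies
$$\|z-x\|_1\le\sqrt{N'}\,2^{d+1}\varepsilon\le\eta\|x\|_1 .$$
By (A.1) and the choice of $d$,
$$K\le P'|J|\le CN\,2^{-d/8}\le CN(Q/\log N)^{1/80}.\qquad∎$$

## Appendix C. Proof of Theorem 4.1

The proof combines decoupling, as in [4], with a Chevet-type Gaussian comparison and the potential argument below. Uniform convexity is used for related suprema in [9], and a descent argument is used for the RIP in [17]. All constants in this appendix are absolute.

### A potential argument

**Lemma C.1.** *Let $V_1,\dots,V_n$ be real matrices with $\sum_iV_i^{\mathsf T}V_i=I$, and let $g_1,\dots,g_n$ be independent standard Gaussian vectors. Let $U$ be the square of a norm, and assume that it is differentiable. Suppose that for all vectors $z,v$, all $a\in\mathbb R$ and all $i$,*
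$$U(z+v)\le U(z)+\langle\nabla U(z),v\rangle+\|v\|_2^2,\qquad \mathbb E\,U(z+aV_i^{\mathsf T}g_i)\le U(z)+a^2\sigma^2. \tag{C.1}$$
*Then* $\ \mathbb E\sup_{\|a\|_2\le1}U\big(\sum_ia_iV_i^{\mathsf T}g_i\big)\le C(\sigma^2+\log2n)$.

*Proof.* A *word* is a sequence $(i_1,a_1),\dots,(i_k,a_k)$ with distinct indices and nonzero $a_j\in\frac1{2n}\mathbb Z\cap[-1,1]$. There are at most $(4n^2)^k$ words of length $k$. For each word define $z_0=0$ and
$$w_j=V_{i_j}\nabla U(z_{j-1}),\qquad z_j=z_{j-1}+V_{i_j}^{\mathsf T}(a_jg_{i_j}-w_j/4).$$

Fix a step, condition on the earlier Gaussian vectors, and drop the subscripts, writing $z=z_{j-1}$. Define $Y$ by
$$U(z+2aV^{\mathsf T}g)=U(z)+2a\langle w,g\rangle+4a^2Y(g).$$
Convexity gives $Y\ge0$. From (C.1) we get $\mathbb EY\le\sigma^2$ and $Y(g+v)\le Y(g)+\langle\nabla Y(g),v\rangle+\|v\|_2^2$. Taking $v=-\nabla Y(g)/2$ gives $\|\nabla Y\|_2^2\le4Y$, so $\sqrt Y$ is $1$-Lipschitz.

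Write $\langle w,g\rangle=\|w\|_2\,\omega$ with $\omega$ standard normal, and put $X_j=4\omega^2+2Y$. By Gaussian concentration, $\zeta=(\sqrt Y-\sigma)_+$ satisfies $\mathbb P(\zeta>t)\le e^{-t^2/2}$. Since $X_j\le4(\sigma^2+\omega^2+\zeta^2)$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[e^{(X_j-4\sigma^2)/32}\,\big|\,g_{i_1},\dots,g_{i_{j-1}}\big]\le2 .$$
Let $\Omega$ be the maximum of $k^{-1}\sum_{j\le k}X_j$ over all words. A union bound gives
$$\mathbb P\big(\Omega>4\sigma^2+32\log(8n^2)+32t\big)\le\sum_{k\ge1}e^{-kt}.$$
Hence $\mathbb E\Omega\le C(\sigma^2+\log2n)$.

The point $z_j$ is the midpoint of $z+2aV^{\mathsf T}g$ and $z-V^{\mathsf T}w/2$. By (C.1), the value of $U$ at the second point is at most $U(z)-\|w\|_2^2/4$. Convexity now gives
$$U(z_j)-U(z_{j-1})\le a\|w\|_2\,\omega+2a^2Y-\tfrac18\|w\|_2^2\le a_j^2X_j-\tfrac1{16}\|w_j\|_2^2 .$$
Suppose that $|a_1|\ge\dots\ge|a_k|$ and $\sum_ja_j^2\le1$. Every prefix of a word is a word, so summation by parts yields
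$$U(z_k)+\tfrac1{16}\sum_j\|w_j\|_2^2\le\sum_ja_j^2X_j\le\Omega .$$

We have $\sum_ja_jV_{i_j}^{\mathsf T}g_{i_j}=z_k+\frac14\sum_jV_{i_j}^{\mathsf T}w_j$. Also $U\le\|\cdot\|_2^2$ by (C.1), and $\|\sum_jV_{i_j}^{\mathsf T}w_j\|_2^2\le\sum_j\|w_j\|_2^2$. The triangle inequality gives $U(\sum_ja_jV_{i_j}^{\mathsf T}g_{i_j})\le2\Omega$.

After sorting, this covers every vector of the unit ball with coordinates in $\frac1{2n}\mathbb Z$. These vectors form a $\frac12$-net, so the supremum over the ball is at most $8\Omega$. ∎

### The bank in the Fourier domain

Since $\Phi$ is real, it suffices to treat real $c$. Put $m=r/2$, and combine the filters into the $m$ complex filters $h_{2k-1}+ih_{2k}$. This does not change $\|\Phi c\|_2$.

Let $V_\xi c\in\mathbb C^P$ list the unitary Fourier coefficients of $\Psi c$ at the $P$ frequencies that restrict to $\chi_\xi$ on $\Lambda$. Parseval's identity gives
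$$\|\Phi c\|_2^2=\frac1m\sum_\xi\|G_\xi V_\xi c\|_2^2,\qquad\sum_\xi\|V_\xi c\|_2^2=\|c\|_2^2 .$$
Here the $G_\xi$ are independent $m\times P$ matrices of independent complex Gaussians of variance one. From now on we regard $\mathbb C^P$ as $\mathbb R^{2P}$, and all inner products are real.

Put $s_j=\|V_\xi e_j\|_2$. The $\Lambda$-translates of a fine column are orthonormal, so Fourier inversion gives $s_j^2=1/n$ for every fine $j$. Since $\sum_js_j^2=P$, the sum of $s_j^2$ over the coarse columns equals $1$.

Take $p=2+\log(N/K)$ and
$$U(z)=\min_y\big\{K^{1-2/p}\|y\|_p^2+\|z-y\|_2^2\big\}.$$
This is the square of a norm. As a Moreau envelope, it is differentiable and satisfies the first inequality in (C.1).

For the second inequality, split $V_\xi^{\mathsf T}g_\xi=Z'+Z''$ into its fine and coarse coordinates. Gaussian hypercontractivity states that $(\mathbb E|y+b\omega|^p)^{2/p}\le y^2+(p-1)b^2$ for real $y,b$ and standard normal $\omega$. Together with Jensen's inequality and the triangle inequality in $\ell_{p/2}$, it gives
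$$\mathbb E\|y+aZ'\|_p^2\le\|y\|_p^2+(p-1)a^2N^{2/p}/n .$$
Also $\mathbb E\|z-y+aZ''\|_2^2=\|z-y\|_2^2+a^2$. Thus (C.1) holds with $\sigma^2=e^2K\log(eN/K)/n+1$.

Let $\Sigma$ be the set of $K$-sparse vectors of norm at most one. Hölder's inequality gives $\langle c,z\rangle^2\le2U(z)$ for $c\in\Sigma$. Define
$$R=\sup_{c\in\Sigma}\ \sup_{\|a\|_2\le1}\ \sum_\xi a_\xi\langle g_\xi,V_\xi c\rangle .$$
Lemma C.1 now yields
$$\mathbb ER\le C\sqrt{\sigma^2+\log2n}\le C\theta\sqrt m. \tag{C.2}$$

### Decoupling and comparison

Write $\bar\delta=\mathbb E\delta_K(\Phi)$ and $v_\xi=V_\xi c$. Let $u_\xi=G'_\xi v_\xi$, where $G'$ is an independent copy of $G$. Jensen's inequality and the rotation $(G,G')\mapsto(G\pm G')/\sqrt2$ give
$$m\bar\delta\le2\,\mathbb E\sup_{c\in\Sigma}\Big|\sum_\xi\langle G_\xi v_\xi,u_\xi\rangle\Big|\le4\,\mathbb E\sup_{c\in\Sigma}\sum_\xi\langle G_\xi v_\xi,u_\xi\rangle .$$
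The second step uses the symmetry of $G$ and $0\in\Sigma$.

For any vectors, with Euclidean norms on the right,
$$\|uv^*-u'v'^*\|_F\le\big\|\,\|v\|u-\|v'\|u'\,\big\|+\big\|\,\|u\|v-\|u'\|v'\,\big\| .$$
To see this, write $uv^*=\lambda ef^*$ and $u'v'^*=\lambda'e'f'^*$, where $e,f,e',f'$ are the normalized vectors and, by symmetry, $\lambda\ge\lambda'$. The difference is $(\lambda e-\lambda'e')f^*+\lambda'e'(f-f')^*$, and $\lambda'\|f-f'\|\le\|\lambda f-\lambda'f'\|$.

Condition on $G'$ and apply the Sudakov–Fernique inequality. With independent standard Gaussian vectors $g_\xi\in\mathbb R^{2P}$ and $b_\xi\in\mathbb R^{2m}$, we obtain
$$m\bar\delta\le4\,\mathbb E\sup_{c\in\Sigma}\sum_\xi\Big(\|u_\xi\|\langle g_\xi,v_\xi\rangle+\|v_\xi\|\langle b_\xi,u_\xi\rangle\Big).$$

The first sum has expected supremum at most $\sqrt{m(1+\bar\delta)}\;\mathbb ER$. In the second, $G_\xi'^*b_\xi=\|b_\xi\|\,g'_\xi/\sqrt2$, where the $g'_\xi$ are independent standard Gaussian vectors that are independent of the $b_\xi$. Since $\mathbb E\max_\xi\|b_\xi\|\le\sqrt{2m}+\sqrt{2\log n}$, the second sum has expected supremum at most $(\sqrt m+\sqrt{\log n})\,\mathbb ER$. By (C.2),
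$$\bar\delta\le C\theta\big(\sqrt{1+\bar\delta}+1+\theta\big),$$
which implies $\bar\delta\le C(\theta+\theta^2)$. ∎
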